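\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\piref}{\pi_{\mathsf{ref}}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{The Statistical Gap Between RLHF and DPO:\\A Proof from One Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the separation between two-stage reinforcement learning from human feedback (RLHF) and direct preference optimization (DPO) due to Shi et al. For a $k$-sparse reward in dimension $d$ and $n$ comparisons, their theorem bounds the error of three estimators from above, including the rate $\cO(k\log d/n)$ for reward learning, and bounds the error of every DPO estimator from below by $\Omega(d/n)$. We derive all four bounds from one exponential moment inequality, whose proof is a Gaussian integral. In particular, the lower bound is that same inequality combined with a ratio of two volumes, and needs no packing or information inequality. We also recover the accompanying separation in sub-optimality. The task, the estimators and the assumptions are those of the original theorem.
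\end{abstract}

\section{Introduction}
Reinforcement learning from human feedback (RLHF, \citealp{christiano}) fits a reward model to pairwise preferences and then optimizes a policy against it. Direct preference optimization (DPO, \citealp{rafailov}) fits the policy to the preferences in a single step. With infinite data and well-specified models, the two return the same policy.

With finite data they can differ. \citet{shi} construct a two-token task in which the reward parameter is sparse but the parameter of the optimal policy is dense. Their main theorem separates the estimation errors of the two methods on this task, and a companion theorem transfers the separation to the values of the learned policies.

Their proof reduces the task to logistic regression and then invokes four estimation theorems from \citet{zhu} and \citet{yao}. Two of these have to be proved again for a shifted parameter. The upper bounds come from concentration inequalities, while the lower bound comes from a separate information-theoretic argument. This leads us to ask:
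\begin{center}
\emph{Can a single elementary estimate prove both sides of the separation?}
\end{center}

\textbf{Our contributions.} We show that it can. Let $\xi\in\R^n$ be the vector of centered preference labels. The estimate is
\[
\E\exp\big(\|P\xi\|^2\big)\le 2^{m/2}\qquad\text{for every orthogonal projection $P$ of rank $m$.}
\]
It is classical, and we prove it in a few lines. Table~\ref{tab} shows what it replaces.

$\bullet$ For the \emph{reward separation}, the estimate says that the likelihood cannot rise much along a subspace of small dimension. Hence a likelihood maximizer stays near the truth, which gives the three upper bounds. For the same reason the labels cannot single out a small part of a neighborhood of the truth, which gives the lower bound.

$\bullet$ For the \emph{sub-optimality separation}, one formula for the KL divergence of an exponential tilt gives both directions.

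\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. The middle column includes the proofs of the cited results.}\label{tab}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.29\textwidth}@{}}
\toprule
Claim & \citet{shi} & This paper\\
\midrule
DPO upper bound & Tail inequality for sub-Gaussian quadratic forms & Lemma~\ref{lem} with rank $d$\\
$\ell_0$ upper bound & The same, repeated for a shifted parameter & Lemma~\ref{lem} with rank $2k$\\
$\ell_1$ upper bound & Coordinatewise concentration, repeated for a shifted parameter & Lemma~\ref{lem} with rank $1$\\
DPO lower bound & Packing construction, KL estimate, Fano's inequality & Lemma~\ref{lem} with rank $d$, and a ratio of volumes\\
Sub-optimality & Performance difference lemma, data processing, chain rule, Pinsker's inequality & Identity \eqref{eq:tilt}\\
\bottomrule
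\end{tabularx}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $\sigma(t)=1/(1+e^{-t})$, $\|\cdot\|$ for the Euclidean norm, $e_1$ for the first coordinate vector, and $\Theta_B=\{\theta\in\R^d:\|\theta\|\le B\}$. Throughout, $d\ge2$, $1\le k\le d$ and $\delta\in(0,1)$. Asymptotic notation treats $\beta,B,L>0$ as constants.

\textbf{Value function.} The value of a policy $\pi$ under a reward $r$ is $V_r^\pi=\E_\pi r-\beta\KL(\pi\|\piref)$. Let $\pi^r\propto\piref e^{r/\beta}$. Since $r=\beta\log(\pi^r/\piref)+\text{const}$, we have
\begin{equation}\label{eq:value}
V_r^{\pi^r}-V_r^\pi=\beta\,\KL(\pi\|\pi^r)\;.
\end{equation}
So $\pi^r$ is the unique optimal policy. For the true reward $r^\star$ we call it $\pi^\star$, and we call $\Gap=V_{r^\star}^{\pi^\star}-V_{r^\star}^{\pi}$ the sub-optimality of $\pi$.

\textbf{Task and data.} The next two assumptions restate Assumptions 12 and 13 of \citet{shi}. Our vectors $s$ and $g$ are their $\mathbf r_{\rm sparse}$ and $\mathbf r_{\rm dense}$.

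\begin{tcolorbox}[boxrule=0.2pt,boxsep=0pt]
\begin{assumption}[Dual-token sparse prediction]\label{as:task}
A response is a pair $(a,b)$ of tokens from a finite vocabulary $\mathcal V$. The features $\psi(a)\in\R^d$ satisfy $\|\psi(a)\|\le L$, and
\[
\psi(a,b)=\psi(b)+\big(g^\top\psi(a)\big)e_1\;,\qquad r^\star(a,b)=\beta s^\top\psi(a)+\beta e_1^\top\psi(a,b)\;,
\]
where $\|s\|_0=k$ and $s,\ g,\ e_1+s+g\in\Theta_B$.
\end{assumption}
\end{tcolorbox}

\begin{assumption}[Comparisons]\label{as:data}
Fix token pairs $(a_i,a_i')$ for $1\le i\le n$, and put $\Delta_i(r)=r(a_i,a_i)-r(a_i',a_i')$. The labels $Y_i\in\{0,1\}$ are independent, with $\Pr(Y_i=1)=\sigma(\Delta_i(r^\star))$. With $x_i=\psi(a_i)-\psi(a_i')$, the extreme eigenvalues $\lmin,\lmax$ of $\Sigma=\frac1n\sum_i x_ix_i^\top$ are positive and of order $1/d$.
\end{assumption}

The original theorem asserts that a suitable environment exists. As in its proof, we take any reference policy of the form $\piref(a,b)=\mu(a)\nu(b)$ with $\mu,\nu>0$.

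\textbf{Reward model and policy model.} The theorem fixes the second-token parameter of both models at $e_1$. The first-token parameter $\theta\in\R^d$ remains, and
\begin{align*}
r_\theta(a,b)&=\beta\theta^\top\psi(a)+\beta e_1^\top\psi(a,b)\;,\\
\pi_\theta(a)&\propto\mu(a)e^{\theta^\top\psi(a)}\;,\qquad \pi_\theta(b\mid a)\propto\nu(b)e^{e_1^\top\psi(a,b)}\;.
\end{align*}
The surrogate reward of DPO is $\hat r_\theta=\beta\log(\pi_\theta/\piref)$. The error of a reward or surrogate reward $r$ is $\Err=\frac1n\sum_i\Delta_i(r-r^\star)^2$.

\textbf{Estimators.} Let $\mathcal L(r)=-\frac1n\sum_i\log\sigma\big((2Y_i-1)\Delta_i(r)\big)$. The three estimators are any minimizers
\begin{align*}
\hat\theta_{\ell_0}&\in\operatorname{argmin}\{\mathcal L(r_\theta):\ e_1+\theta+g\in\Theta_B,\ \|\theta\|_0\le k\}\;,\\
\hat\theta_{\ell_1}&\in\operatorname{argmin}\{\mathcal L(r_\theta)+\gamma\|\theta\|_1:\ e_1+\theta+g\in\Theta_B\}\;,\\
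\hat\theta_{\rm DPO}&\in\operatorname{argmin}\{\mathcal L(\hat r_\theta):\ e_1+\theta\in\Theta_B\}\;.
\end{align*}
RLHF outputs the policy in the model that is best for the learned reward. DPO outputs $\pi_{\hat\theta_{\rm DPO}}$.

A general \emph{DPO estimator} is any map from the labels to a policy parameter $\hat\theta\in\R^d$. It may use the pairs and the features $\psi(a)$. As usual in a minimax bound, the map is chosen before the unknown parameter, here $g$. This order matters, because a learner who is given $g$ could output $\hat\theta_{\ell_0}+g$. The reward model sees $g$ through $\psi(a,b)$, whereas $g$ cancels from the policy model and from the DPO loss.

\section{Approximate Optimization: Both Sides of the Gap from One Moment Bound}
We first state the two results in the form given in Theorems 10 and 11 of \citet{shi}, whose formal versions are their Theorems 14 and 15.

\begin{theorem}[Reward separation, informal]\label{thm:inf1}
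Under Assumptions \ref{as:task} and \ref{as:data}, with a suitable $\gamma=\Theta(\sqrt{\log(d/\delta)/n})$, each of the following holds with probability at least $1-\delta$:
\[
\Err_{\ell_0}=\cO\Big(\frac{k\log d+\log\frac1\delta}{n}\Big),\quad
\Err_{\ell_1}=\cO\Big(\sqrt{\frac{k\log(d/\delta)}{n}}\Big),\quad
\Err_{\rm DPO}=\cO\Big(\frac{d+\log\frac1\delta}{n}\Big).
\]
If $n=\Omega(d^2)$, every DPO estimator has $\E[\Err]=\Omega(d/n)$ on some instance of the task.
\end{theorem}

\begin{remark}
The lower bound works as follows. Draw $g$ uniformly from an ellipsoid on which the vector of logits moves by at most $\sqrt d$. An accurate estimate must locate $g$ within a copy of the ellipsoid scaled by $1/4$. A guess made without the labels does so with probability at most $4^{-d}$. The moment bound shows that the labels raise this by a factor of at most $2^d$. Appendix~\ref{app:reward} gives the formal statement and the proof.
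\end{remark}

\begin{theorem}[Sub-optimality separation, informal]\label{thm:inf2}
Under the same assumptions, the policy obtained from each of the three estimators satisfies $\Gap=\cO(\sqrt{d\cdot\Err})$, with $\Err$ bounded as in Theorem~\ref{thm:inf1}. If $n=\Omega(d^2)$, every DPO estimator has $\E[\sup_{\mathcal V,\piref}\Gap]=\Omega(d^2/n)$ on some instance of the task.
\end{theorem}

\begin{remark}
The supremum sits inside the expectation, exactly as in Theorem 15 of \citet{shi}: the estimated parameter is held fixed while the vocabulary and the reference policy vary. Appendix~\ref{app:subopt} gives the formal statement and the proof.
\end{remark}

\textbf{Concluding remarks.} The formal statements are somewhat stronger than the original ones. The lower bounds hold with probability $1-2^{-d}$, and they need $n=\Omega(d^2)$ in place of $n=\Omega(d^2\log d)$. With a smaller penalty, the $\ell_1$ estimator has error $\cO(k\log(d/\delta)/n)$. Finally, we obtain $\Gap=\cO(d\cdot\Err)$ uniformly over $\mathcal V$ and $\piref$, so the sub-optimalities separate as $kd\log d/n$ against $d^2/n$.

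\section{Related Work}
The closest work is \citet{shi}. The theorems, the task, the reduction to logistic regression, and the use of two opposite feature vectors in the sub-optimality lower bound are theirs. Their statistical input comes from \citet{zhu} and \citet{yao}, who build on \citet{shah}. Our upper bounds keep the usual first step of those papers, which compares the objective at the estimate and at the truth. The union bound over supports and the treatment of the $\ell_1$ penalty are standard in sparse regression \citep{bickel,raskutti}. A fast $\ell_1$ rate under an eigenvalue condition appears in Theorem 3.4 of \citet{yao}.

\textbf{Origins of the tools.} The proof of Lemma~\ref{lem} is the method of mixtures \citep{delapena}, and a Gaussian integral of the same kind underlies the quadratic form inequality of \citet{hsu}. Volumes replace packings in the lower bounds of \citet{duchi} and \citet{chen}. Bounding the chance of success by a small-ball probability times an expected maximal likelihood ratio is the maximal leakage method of \citet{esposito}. For logistic regression, \citet{chardon} use the expected maximal likelihood ratio over a whole subspace to prove upper bounds. \citet{lee} obtain packing-free lower bounds for generalized linear models through a separate analysis of Fisher information. The quadratic dependence of regularized sub-optimality on reward error is also known \citep{zhao}. Our contribution is to notice that the moment bound behind the upper bounds already controls the leakage, so that the separation needs only one probabilistic lemma.

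\section{Conclusion}
The statistical separation between RLHF and DPO follows from a Taylor expansion, a Gaussian integral and a ratio of volumes. Our statements share two limitations with the original ones. 1) They concern a two-token task in which the second-token parameter is known. 2) The $\Omega(d^2/n)$ bound lets the vocabulary depend on the estimate, and we do not claim it for a fixed vocabulary. The results of \citet{shi} on exact optimization are independent of the separation and are not revisited here.

\appendix
\section{Omitted Proofs}
The proofs below use only Section~\ref{sec:prelim} and rely on no cited result.

\subsection{Reduction to Logistic Regression}
Put $\theta^\star=s+g$ and $f_\theta(a,b)=\beta\theta^\top\psi(a)+\beta e_1^\top\psi(b)$. The factor $e^{g^\top\psi(a)}$ cancels when $\pi_\theta(b\mid a)$ is normalized, so
\[
r^\star=f_{\theta^\star}\;,\qquad r_\theta=f_{\theta+g}\;,\qquad \hat r_\theta=f_\theta+\text{const}\;.
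\]
By \eqref{eq:value}, the optimal policy for $f_\theta$ is $\pi_\theta$. Define the \emph{residual} of an estimate $\hat\theta$ as $h=\hat\theta-s$ for a reward model, and as $h=\hat\theta-s-g$ for a policy model. In both cases the learned reward is $f_{\theta^\star+h}$ up to a constant, and the output policy is $\pi_{\theta^\star+h}$.

Let $X\in\R^{n\times d}$ have rows $\beta x_i^\top$. The true logits $(\Delta_i(r^\star))_i$ form the vector $u=X(e_1+\theta^\star)$, and the learned logits form $u+Xh$. Therefore
\begin{equation}\label{eq:err}
\Err=\|Xh\|^2/n\;,\qquad \beta^2\lmin\|h\|^2\le\Err\le\beta^2\lmax\|h\|^2\;.
\end{equation}
For all three estimators the norm constraint reads $\|e_1+\theta^\star+h\|\le B$, and $h=0$ is feasible.

\subsection{The Moment Bound}
For any $u\in\R^n$, let $p_u(y)=\prod_i e^{y_iu_i}/(1+e^{u_i})$ be the law of labels with logits $u$. Write $\E_u$ for its expectation, and put $\xi_i=Y_i-\sigma(u_i)$. Taylor's theorem for $t\mapsto\log(1+e^t)$ gives, for every $v\in\R^n$,
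\begin{equation}\label{eq:taylor}
\log\frac{p_{u+v}(Y)}{p_u(Y)}=\langle\xi,v\rangle-\frac12\sum_{i=1}^n\sigma'(t_i)v_i^2\;,
\end{equation}
where $t_i$ lies between $u_i$ and $u_i+v_i$. Recall that $0<\sigma'\le1/4$. If $P$ is the orthogonal projection onto a subspace containing $v$, completing the square gives
\begin{equation}\label{eq:square}
\langle\xi,v\rangle-\tfrac14\|v\|^2=\|P\xi\|^2-\tfrac14\|v-2P\xi\|^2\;.
\end{equation}

\begin{lemma}\label{lem}
Let $P$ be the orthogonal projection onto a subspace $W\subseteq\R^n$ of dimension $m$. Then $\E_u e^{\|P\xi\|^2}\le2^{m/2}$ for every $u\in\R^n$.
\end{lemma}
\begin{proof}
A likelihood ratio has mean one, so \eqref{eq:taylor} gives $\E_u e^{\langle\xi,v\rangle-\|v\|^2/8}\le1$. Multiply by $e^{-\|v\|^2/8}$, apply \eqref{eq:square}, and integrate over $v\in W$:
\[
\E_u\Big[e^{\|P\xi\|^2}\int_W e^{-\|v-2P\xi\|^2/4}\,dv\Big]\le\int_W e^{-\|v\|^2/8}\,dv\;.
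\]
By a translation and a dilation by $\sqrt2$, the integral on the right is $2^{m/2}$ times the one on the left.
\end{proof}

\subsection{Formal Statement of Theorem~\ref{thm:inf1} and Proof}\label{app:reward}
\begin{theorem}[Reward separation]\label{thm:main}
Let $\kappa=\sigma'(2\beta BL)$ and $\gamma\ge\gamma_0:=\beta\sqrt{\lmax\log(2d/\delta)/n}$. Under Assumptions \ref{as:task} and \ref{as:data}, each of the following holds with probability at least $1-\delta$:
\begin{align*}
\textup{(a)}\quad&\Err_{\ell_0}\le\frac{4\big(k\log(2d^2)+\log(1/\delta)\big)}{\kappa^2n}\;,\\
\textup{(b)}\quad&\Err_{\ell_1}\le\min\Big\{\frac{4B\gamma\sqrt k}{\kappa},\ \frac{16\gamma^2k}{\kappa^2\beta^2\lmin}\Big\}\;,\\
\textup{(c)}\quad&\Err_{\rm DPO}\le\frac{4\big(d+\log(1/\delta)\big)}{\kappa^2n}\;.
\end{align*}
\textup{(d)} Fix any $s,g_0\in\R^d$ and $\rho>0$, and let $n\ge d/(\beta^2\rho^2\lmin)$. For every DPO estimator there is a $g$ with $\|g-g_0\|\le\rho$ under which $\Err>d/(16n)$ with probability at least $1-2^{-d}$. In particular, $\E[\Err]\ge d/(32n)$.
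\end{theorem}

\begin{proof}
\textbf{Upper bounds.} For $S\subseteq\{1,\dots,d\}$, let $P_S$ project onto the span of the columns $X_j$, $j\in S$. Fix $1\le m\le d$. Apply Markov's inequality to $\sum_{|S|=m}e^{\|P_S\xi\|^2}$ and use Lemma~\ref{lem}. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\max_{|S|=m}\|P_S\xi\|^2\le T_m:=\log\Big(\binom dm\frac{2^{m/2}}{\delta}\Big)\;.
\end{equation}
Feasible logits lie in $[-2\beta BL,2\beta BL]$, where $\sigma'\ge\kappa$. The loss at residual $h$ is $-\frac1n\log p_{u+Xh}(Y)$, and each estimator has objective at most that of $h=0$. So \eqref{eq:taylor} gives
\begin{equation}\label{eq:basic}
\tfrac\kappa2\|Xh\|^2\le\langle\xi,Xh\rangle+n\gamma\big(\|s\|_1-\|s+h\|_1\big)\;,
\end{equation}
where the last term is present only for $\hat\theta_{\ell_1}$.

For (a) take $m=\min(2k,d)$, and for (c) take $m=d$. Then $h$ is supported in a set $S$ of size $m$, so $\langle\xi,Xh\rangle=\langle P_S\xi,Xh\rangle\le\sqrt{T_m}\,\|Xh\|$. Hence $\|Xh\|^2\le4T_m/\kappa^2$. The factor $\binom dm2^{m/2}$ is at most $(2d^2)^k$ in case (a) and at most $e^d$ in case (c), which proves both.

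For (b) take $m=1$. Since $\|X_j\|^2\le n\beta^2\lmax$, we have $|\langle\xi,X_j\rangle|\le\sqrt{T_1}\,\|X_j\|\le n\gamma$ for all $j$. Then \eqref{eq:basic} gives
\[
\tfrac\kappa2\Err\le\gamma\sum_j\big(|h_j|+|s_j|-|s_j+h_j|\big)\le2\gamma\sum_j\min(|s_j|,|h_j|)\le2\gamma\sqrt k\,\min(\|s\|,\|h\|)\;.
\]
The two bounds follow from $\|s\|\le B$ and $\|h\|\le\sqrt{\Err/(\beta^2\lmin)}$.

\textbf{Lower bound.} Consider the ellipsoid $K=\{z\in\R^d:\|Xz\|^2\le d\}$. The condition on $n$ gives $\|z\|\le\rho$ on $K$. Now let $u=X(e_1+s+g_0)$, so that the labels have law $p_{u+Xz}$ when $g=g_0+z$. Put $\hat z=\hat\theta-s-g_0$, which is a function of the labels alone. The residual is $\hat z-z$, so by \eqref{eq:err},
\[
\Err\le d/(16n)\iff z\in\hat z+K/4\;.
\]
Let $P$ project onto the range of $X$. By \eqref{eq:taylor} and \eqref{eq:square}, every $z\in K$ satisfies
\[
p_{u+Xz}(Y)/p_u(Y)\le e^{\langle\xi,Xz\rangle}\le e^{d/4}e^{\|P\xi\|^2}\;.
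\]
Draw $z$ uniformly from $K$. Any fixed translate of $K/4$ contains $z$ with probability at most $4^{-d}$. Therefore Lemma~\ref{lem} gives
\[
\E_z\,\E_{u+Xz}\,\mathbf 1\{z\in\hat z+K/4\}\le e^{d/4}\,\E_u\Big[e^{\|P\xi\|^2}\,\E_z\mathbf 1\{z\in\hat z+K/4\}\Big]\le e^{d/4}\,2^{d/2}\,4^{-d}\le2^{-d}\;,
\]
where the last step uses $e\le4$. Some $z\in K$ does no better than this average, which proves (d). For a randomized estimator, average the display over its random seed before choosing $z$.
\end{proof}

\begin{remark}[Parameters that give Theorem~\ref{thm:inf1}]
Since $\lmax\le4L^2$, we may take $\gamma=2\beta L\sqrt{\log(2d/\delta)/n}$, and the first term in (b) is then the stated $\ell_1$ rate. With $\gamma=\gamma_0$, the second term is $\cO(k\log(d/\delta)/n)$.

The supremum in Theorem 14 of \citet{shi} runs over $e_1+s+g\in\Theta_B$, which is (d) with $g_0=-e_1-s$ and $\rho=B$. To keep $s,g\in\Theta_B$ as well, take $\rho=(B-1/3)/2$, $g_0=-e_1/3$, and any $s$ with $k$ nonzero entries within distance $\rho$ of $-e_1/3$. This covers every $B>1/3$. For $B\le1/3$, Assumption~\ref{as:task} allows at most one pair $(s,g)$, so there is nothing to estimate.
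\end{remark}

\subsection{Formal Statement of Theorem~\ref{thm:inf2} and Proof}\label{app:subopt}
In $\sup_{\mathcal V,\piref}$, the data and the estimate are fixed. The vocabulary may be enlarged by finitely many tokens with features of norm at most $L$, and $\piref$ ranges over positive product policies.

\begin{theorem}[Sub-optimality separation]
Under Assumptions \ref{as:task} and \ref{as:data}, the policy obtained from each of the three estimators satisfies
\[
\sup_{\mathcal V,\piref}\Gap\le\min\Big\{\frac{L^2\,\Err}{2\beta\lmin},\ BL^2\sqrt{\frac{\Err}{\lmin}}\Big\}\;.
\]
For any DPO estimator, with $n,\rho,g$ as in Theorem~\ref{thm:main}(d), we have with probability at least $1-2^{-d}$
\[
\sup_{\mathcal V,\piref}\Gap\ge\frac{L^2}{2\beta(4+L\rho)^2}\cdot\frac{d}{n\lmax}\;.
\]
\end{theorem}

\begin{proof}
The policies $\pi_{\theta^\star+h}$ and $\pi^\star$ have the same second-token factor. Their first-token laws differ by the tilt $e^{h^\top\psi(a)}$. With $F(\tau)=\log\E_{a\sim\pi^\star}e^{\tau h^\top\psi(a)}$, equation \eqref{eq:value} gives
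\begin{equation}\label{eq:tilt}
\Gap/\beta=F'(1)-F(1)=\int_0^1\tau F''(\tau)\,d\tau\;.
\end{equation}
Put $t=L\|h\|$.

\textbf{Upper bound.} $F''(\tau)$ is the variance of $h^\top\psi(a)\in[-t,t]$ under a tilted law, so $\Gap\le\beta L^2\|h\|^2/2$. The norm constraint gives $\|h\|\le2B$, so also $\Gap\le\beta BL^2\|h\|$. Now apply \eqref{eq:err}.

\textbf{Lower bound.} Work on the event of Theorem~\ref{thm:main}(d). By \eqref{eq:err}, $t\ge t_0:=\frac{L}{4\beta}\sqrt{d/(n\lmax)}$, and the condition on $n$ gives $t_0\le L\rho/4$. Add two tokens with features $\pm Lh/\|h\|$. Any positive law $q$ on the vocabulary is the first-token law of $\pi^\star$ for $\mu\propto q\,e^{-(\theta^\star)^\top\psi}$. Let $q$ tend to the uniform law on the two new tokens. The quantity $F'(1)-F(1)$ is continuous in $q$, and in the limit $F(\tau)=\log\cosh(\tau t)$. Since $x\ge\tanh x\ge x/(1+x)$ for $x\ge0$, equation \eqref{eq:tilt} gives
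\[
\sup_{\mathcal V,\piref}\frac{\Gap}{\beta}\ge\int_0^t\frac{x\,dx}{\cosh^2x}\ge\frac{\tanh^2t}{2}\ge\frac{t_0^2}{2(1+L\rho/4)^2}\;.
\]
Substituting the value of $t_0$ proves the claim.
\end{proof}

Since $\lmin,\lmax=\Theta(1/d)$ and $\Gap\ge0$, Theorem~\ref{thm:inf2} follows.

\end{document}
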